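# A Short Proof of the Consistency of the Empirical Estimator in Preferential Attachment Trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gao, van der Vaart, Castro and van der Hofstad showed that their empirical estimator of a preferential attachment function is almost surely consistent, provided that the Malthusian parameter exists and the Laplace transform defining it is finite at some smaller argument. Their proof rests on Nerman's ratio limit theorem for general branching processes. We give a short, self-contained proof under the same condition. The only probabilistic limit theorem it uses is the strong law of large numbers for i.i.d. variables.

**MSC 2010 subject classifications:** Primary 62G20; secondary 05C80, 60J80.

**Keywords and phrases:** Preferential Attachment Model, Consistency, Law of Large Numbers, Renewal Equation.

## 1. Introduction

The preferential attachment model, popularized by [3], describes a network in which the degree of a vertex determines its chance of gaining further neighbours. Vertices arrive one at a time. Each is joined to one earlier vertex, and a vertex of degree $k$ is selected with probability proportional to $f(k)$, for a function $f\colon\mathbb N_+\to(0,\infty)$. The statistical problem is to recover $f$, up to scale, from the tree.

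The *empirical estimator* of [8], published in [9], divides the number of vertices of degree above $k$ by the number of vertices of degree $k$. Theorem 3 of [8] says that, under the Malthusian condition (M) stated below, this quotient converges almost surely to a normalized version of $f(k)$. That proof, like the derivation of the limiting degree distribution in [12], leaves the convergence itself to Nerman's ratio limit theorem [11, Theorem 6.3], which is built on renewal theory and on strong laws for sums over subtrees. Other routes to the degree distribution cover fewer functions. Fluid limits and the spectral theory of semigroups are used in [5] when $f(k)=o(k)$. Stochastic approximation and coupling are used in [4] for certain powers $f(k)=k^\gamma$.

We prove the theorem directly, under (M) alone. In continuous time, the strong law of large numbers shows that the size of the tree satisfies a renewal equation along almost every path, up to a small relative error. We then look at the *mean age* of the vertices, at times when it approaches its lower or its upper limit. At such times the degree proportions can be computed from that limit. They must sum to one, and this forces the two limits to be the same number. No renewal theorem, martingale or normalization by $e^{\lambda^*t}$ is needed.

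Several ingredients are borrowed. The continuous-time embedding is that of [12] and goes back to [2]. Measuring errors against the random population size is familiar from work on age distributions [1, 10, 11], and the use of an exponent below the Malthusian parameter comes from [11]. Lemma 3 is a bracketing argument of Glivenko–Cantelli type. Following a sequence along which an extreme limit is attained is the classical device of Erdős, Feller and Pollard [7]; see also [6]. Our contribution is to apply this device pathwise to the mean age, where a one-line identity for the exponential distribution completes the argument. No theorem from these papers is used.

Section 2 sets up the model in discrete and continuous time. Section 3 states and proves the consistency theorem. Section 4 comments on its scope.

## 2. Embedding the tree in continuous time

### 2.1. The discrete model and the Malthusian condition

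Write $f_k=f(k)$. We start from $n_0\in\{1,2\}$ vertices of degree $1$, which covers both conventions in [8]. For $n_0=2$ these are the endpoints of an edge. For $n_0=1$ there is a single root, whose degree is counted as one plus its number of children. Given vertices $1,\dots,n$, vertex $n+1$ is joined to vertex $i$ with probability proportional to $f(\deg i)$.

For $\lambda>0$ define
$$
q_0(\lambda)=1,\qquad q_k(\lambda)=\prod_{j=1}^k\frac{f_j}{\lambda+f_j},\qquad \rho(\lambda)=\sum_{k\ge1}q_k(\lambda).
$$
We assume throughout that
$$
\text{there exist } 0<\alpha<\lambda^* \text{ with } \rho(\alpha)<\infty \text{ and } \rho(\lambda^*)=1. \tag{M}
$$
This is the assumption under which Theorem 3 of [8] is proved; see Propositions 1 and 2 there. It is equivalent to the hypothesis of [9, Theorem 2], that the range of $\rho$ contains a neighbourhood of $1$. Since $\rho$ is strictly decreasing where it is finite, $\lambda^*$ is the only solution of $\rho(\lambda)=1$.

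Put
$$
p_k=q_{k-1}(\lambda^*)-q_k(\lambda^*)=\frac{\lambda^*q_k(\lambda^*)}{f_k}>0,\qquad k\ge1. \tag{1}
$$
Then $\sum_k f_kp_k=\lambda^*\rho(\lambda^*)=\lambda^*$.

### 2.2. The continuous model

Let $W_{i,k}$, $i,k\ge1$, be independent exponential variables, where $W_{i,k}$ has rate $f_k$. Set $T_{i,k}=W_{i,1}+\dots+W_{i,k}$. The distribution function $F_k$ of $T_{i,k}$ is continuous and strictly increasing on $[0,\infty)$, and
$$
\mathbb E\,e^{-\lambda T_{i,k}}=\int_0^\infty e^{-\lambda u}\,dF_k(u)=q_k(\lambda).
$$

We number the vertices *in order of birth*. Vertex $i$ is born at time $\sigma_i$ and has its $k$-th child at time $\sigma_i+T_{i,k}$, when its degree moves from $k$ to $k+1$. Formally, $\sigma_i=0$ for $i\le n_0$. For $n\ge n_0$, the time $\sigma_{n+1}$ is the smallest of the times $\sigma_i+T_{i,k}$, with $i\le n$ and $k\ge1$, that exceeds $\sigma_n$, and vertex $n+1$ is joined to the corresponding $i$. Ties have probability zero.

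By the lack of memory of the exponential distribution, the trees at the times $\sigma_n$, $n\ge n_0$, form the discrete model. Note that $\sigma_i$ depends only on the clocks of vertices $1,\dots,i-1$.

**Lemma 1.** *Almost surely, $\sigma_n\to\infty$.*

*Proof.* Take $\gamma>\lambda^*$, so that $\rho(\gamma)<1$, and let $s_n=\sum_{i\le n}\mathbb E e^{-\gamma\sigma_i}\le n$. Each of the vertices $n_0+1,\dots,n$ is a child of some $i\le n$, and $\sigma_i$ is independent of $T_{i,k}$. Hence
$$
s_n\le n_0+\sum_{i\le n}\sum_{k\ge1}\mathbb E e^{-\gamma(\sigma_i+T_{i,k})}=n_0+\rho(\gamma)s_n .
$$
So $s_n$ is bounded, and $\sum_i e^{-\gamma\sigma_i}<\infty$ almost surely. ∎

For $t\in\mathbb R$ and $k\ge1$ let
$$
Z(t)=\#\{i:\sigma_i\le t\},\qquad X_k(t)=\#\{i:\sigma_i+T_{i,k}\le t\}.
$$
These count all vertices and the vertices of degree above $k$, respectively. The function $Z$ is finite and nondecreasing, vanishes for $t<0$, and tends to infinity. Every non-initial vertex is the $k$-th child of its parent for exactly one $k$, so
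$$
Z(t)=n_0+\sum_{k\ge1}X_k(t),\qquad t\ge0. \tag{2}
$$

## 3. Consistency of the empirical estimator

### 3.1. The estimator and the main result

Let $N_k(n)$ and $N_{>k}(n)$ be the numbers of vertices of degree $k$ and of degree above $k$ in the tree with $n$ vertices. Let $N_{\to k}(n)$ be the number of attachments made so far to a vertex whose degree was then $k$. Degrees start at $1$ and grow in unit steps, so $N_{\to k}(n)=N_{>k}(n)$. The empirical estimator and its target are
$$
\hat r_k(n)=\frac{N_{\to k}(n)}{N_k(n)}=\frac{N_{>k}(n)}{N_k(n)},\qquad r_k=\frac{f_k}{\sum_jf_jp_j}=\frac{f_k}{\lambda^*}.
$$

**Theorem 2.** *Let $f\colon\mathbb N_+\to(0,\infty)$ satisfy (M). Then almost surely, for every $k\ge1$,*
$$
\frac{N_k(n)}{n}\to p_k\qquad\text{and}\qquad \hat r_k(n)\to r_k\qquad\text{as } n\to\infty .
$$

### 3.2. A pathwise renewal equation

For a locally bounded measurable function $g$ that vanishes on $(-\infty,0)$, define
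$$
A_0g=g,\qquad A_kg(t)=\int_0^\infty g(t-u)\,dF_k(u),\quad k\ge1.
$$
We write $g=o(Z)$ if $g(t)/Z(t)\to0$ as $t\to\infty$. The strong law will be applied to countably many fixed i.i.d. sequences. We work on the event of probability one on which all these applications and Lemma 1 hold. Constants may depend on the sample path.

**Lemma 3.** *For every $k\ge1$, we have $X_k=A_kZ+o(Z)$.*

*Proof.* The variables $U_i=F_k(T_{i,k})$ are i.i.d. uniform. With $n=Z(t)$ and $a_i=F_k(t-\sigma_i)$,
$$
X_k(t)-A_kZ(t)=\sum_{i\le n}\big(1_{\{U_i\le a_i\}}-a_i\big).
$$
The $a_i$ depend on the clocks, but we use only that $1\ge a_1\ge\dots\ge a_n\ge0$.

Fix $J\in\mathbb N_+$. By the strong law,
$$
\Delta_n:=\max_{a\in\{0,1/J,\dots,1\}}\ \max_{m\le n}\Big|\sum_{i\le m}\big(1_{\{U_i\le a\}}-a\big)\Big|=o(n).
$$
Round each $a_i$ up to a multiple of $1/J$. The rounded sequence is monotone, so it splits $\{1,\dots,n\}$ into at most $J+1$ intervals on which it is constant. Therefore
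$$
X_k(t)-A_kZ(t)\le n/J+2(J+1)\Delta_n.
$$
Rounding down gives the same bound for $A_kZ(t)-X_k(t)$. Divide by $n$, and let $t\to\infty$ and then $J\to\infty$. ∎

From now on, fix $\beta\in(\alpha,\lambda^*)$. Then $1<\rho(\beta)<\infty$.

**Lemma 4.** *There is a finite $C$ such that $Z(t-u)\le Ce^{-\beta u}Z(t)$ for all $t,u\ge0$.*

*Proof.* Since $\rho(\beta)>1$, we can choose $K$ and $0<\delta<b<\infty$ such that
$$
c:=\sum_{k=1}^K\int_\delta^b e^{-\beta u}\,dF_k(u)>1 .
$$
By (2) and Lemma 3, there is $t_0\ge b$ such that $\sum_{k=1}^KA_kZ(t)\le cZ(t)$ for all $t\ge t_0$. Fix $s\ge0$. We claim that
$$
Z(t)\ge e^{\beta(t-s-t_0)}Z(s)\qquad\text{for all } t\ge s. \tag{3}
$$
For $t\le s+t_0$ this holds because $Z$ is nondecreasing. Suppose it holds on $[s,\tau]$, where $\tau\ge s+t_0$, and let $t\in(\tau,\tau+\delta]$. Then $t-u\in[s,\tau]$ for all $u\in[\delta,b]$, so
$$
cZ(t)\ge\sum_{k=1}^K\int_\delta^bZ(t-u)\,dF_k(u)\ge c\,e^{\beta(t-s-t_0)}Z(s).
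$$
Induction in steps of length $\delta$ proves (3). The lemma follows with $C=e^{\beta t_0}$, the case $u>t$ being trivial. ∎

Integrating the bound of Lemma 4 against $dF_k(u)$ gives
$$
A_kZ\le Cq_k(\beta)Z. \tag{4}
$$
Since $\sum_kq_k(\beta)<\infty$, this will justify dominated convergence in sums over $k$.

**Lemma 5.** *We have $Z=\sum_{k\ge1}A_kZ+o(Z)$.*

*Proof.* By (2), (4) and Lemma 3, it suffices to show that
$$
\lim_{K\to\infty}\limsup_{t\to\infty}\frac1{Z(t)}\sum_{k>K}X_k(t)=0. \tag{5}
$$
Fix $K$. The variables $Y_i=\sum_{k>K}e^{-\alpha T_{i,k}}$ are i.i.d. with finite mean $\varepsilon_K=\sum_{k>K}q_k(\alpha)$.

Let $n=Z(t)$ and $\theta=\alpha/\beta<1$. For $i\le n$, Lemma 4 gives $i\le Z(\sigma_i)\le Ce^{-\beta(t-\sigma_i)}n$, and hence $e^{\alpha(t-\sigma_i)}\le(Cn/i)^\theta$. Using $1_{\{x\ge0\}}\le e^{\alpha x}$, we obtain
$$
\frac1n\sum_{k>K}X_k(t)\le\frac1n\sum_{i\le n}e^{\alpha(t-\sigma_i)}Y_i\le C^\theta n^{\theta-1}\sum_{i\le n}i^{-\theta}Y_i .
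$$
The strong law gives $\sum_{i\le n}(Y_i-\varepsilon_K)=o(n)$, and summation by parts turns this into $\sum_{i\le n}i^{-\theta}(Y_i-\varepsilon_K)=o(n^{1-\theta})$. So the right side above converges to $C^\theta\varepsilon_K/(1-\theta)$. Since $\varepsilon_K\to0$, (5) follows. ∎

### 3.3. Proof of Theorem 2

The rest of the argument is deterministic. Let
$$
I(t)=\int_{-\infty}^tZ(s)\,ds=\sum_{i:\,\sigma_i\le t}(t-\sigma_i),
$$
so that $I(t)/Z(t)$ is the mean age of the vertices. By Lemma 4, $0\le I\le(C/\beta)Z$.

We record two facts about $I$. First, integrate Lemma 5 over $[0,t]$. The error term is locally bounded by (4) and is $o(Z)$, so its integral is $o(I)$, and hence $o(Z)$. By Tonelli's theorem,
$$
I=\sum_{k\ge1}A_kI+o(Z). \tag{6}
$$
Second, since $I(t)-I(t-u)=\int_0^uZ(t-v)\,dv$, Tonelli's theorem gives
$$
\int_0^\infty Z(t-v)\,e^{-f_kv}\,dv=\int_0^\infty\big(I(t)-I(t-u)\big)f_ke^{-f_ku}\,du.
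$$
Apply $f_kA_{k-1}$ to both sides. Because $T_{i,k}$ is obtained from $T_{i,k-1}$ (zero if $k=1$) by adding an independent exponential variable of rate $f_k$, the result is
$$
A_kZ=f_k\,(A_{k-1}I-A_kI),\qquad k\ge1. \tag{7}
$$

*Step 1: an extreme limit of the mean age.* Let $L\in[0,C/\beta]$ be either the lower or the upper limit of $I(t)/Z(t)$ as $t\to\infty$. Put $D=I-LZ$ in the first case and $D=LZ-I$ in the second. In both cases $|D|\le(C/\beta)Z$, and the negative part $D^-=\max(-D,0)$ is $o(Z)$.

For each $\varepsilon>0$ there is thus a constant $c_\varepsilon$ with $D^-\le\varepsilon Z+c_\varepsilon$ everywhere. As $Z$ is nondecreasing, also $A_k(D^-)\le\varepsilon Z+c_\varepsilon$. Hence $A_k(D^-)=o(Z)$ for each $k$. By (4) and dominated convergence, $\sum_{k\ge1}A_k(D^-)=o(Z)$.

Lemma 5 and (6) give $\sum_{k\ge1}A_kD=D+o(Z)$. Since $|D|=D+2D^-$, we conclude that
$$
\sum_{k\ge1}A_k|D|=D+o(Z). \tag{8}
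$$

*Step 2: times at which the limit is approached.* Let $t_m\to\infty$ be any sequence with $I(t_m)/Z(t_m)\to L$; at least one exists. Then $D(t_m)/Z(t_m)\to0$. The terms on the left of (8) are nonnegative, so each is $o(Z)$ along $t_m$. Thus, along $t_m$,
$$
A_kI=L\,A_kZ+o(Z)\qquad\text{for every } k\ge0.
$$
Substitute this into (7) and write $y_k=A_kZ/Z$. We get
$$
(1+Lf_k)\,y_k(t_m)=Lf_k\,y_{k-1}(t_m)+o(1),\qquad y_0=1.
$$
By induction on $k$,
$$
y_k(t_m)\to\prod_{j=1}^k\frac{Lf_j}{1+Lf_j}. \tag{9}
$$
By Lemma 5, (4) and dominated convergence, these limits sum to $1$ over $k\ge1$. Therefore $L>0$ and $\rho(1/L)=1$, that is, $L=1/\lambda^*$.

*Step 3: conclusion.* The lower and upper limits of $I/Z$ both equal $1/\lambda^*$. Step 2 therefore applies to *every* sequence $t_m\to\infty$, and (9) says that $A_kZ/Z\to q_k(\lambda^*)$. By Lemma 3, $X_k/Z\to q_k(\lambda^*)$ as well. Evaluating at the times $\sigma_n\to\infty$ gives
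$$
\frac{N_{>k}(n)}n\to q_k(\lambda^*)
$$
for $k\ge1$, and this is trivially true for $k=0$. Taking differences and using (1),
$$
\frac{N_k(n)}n\to p_k>0,\qquad \hat r_k(n)\to\frac{q_k(\lambda^*)}{p_k}=\frac{f_k}{\lambda^*}=r_k .
$$
This proves Theorem 2. ∎

## 4. Remarks

- The function $f$ need not be monotone, unbounded or bounded away from zero, and no $x\log x$ condition is imposed. The two initial configurations are handled together. In [9], the two-vertex start is treated separately, through the positivity of the limit of $e^{-\lambda^*t}Z(t)$.
- If $f$ is allowed to vanish and $k_0$ is its first zero, then no degree exceeds $k_0$, and $\hat r_k$ is undefined for $k>k_0$. Under (M), the proof applies unchanged with $k$ restricted to $k<k_0$. It gives $N_{k_0}(n)/n\to q_{k_0-1}(\lambda^*)>0$, so that also $\hat r_{k_0}(n)=0=r_{k_0}$ eventually.
- The argument concerns degree counts, and identity (7) uses the exponential clocks. It does not replace Nerman's theorem for general branching processes, and it gives no rate of convergence.
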